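\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\eop}{\hfill{\small$\blacksquare$}}

\begin{document}

\title{Resonant Averaging Approach to Asymptotic Disturbance Isolation in Oscillatory Synchronization of Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies uncertain mechanical systems that follow a virtual leader oscillating at finitely many known frequencies. Each follower measures its own state and the relative positions of its neighbors, and has no communication channel. Every follower may be subject to a persistent unknown force whose magnitude has a bounded integral over unit time intervals. For fixed directed graphs with a spanning tree, we give a continuous time-varying adaptive controller under which the ultimate error bound of each follower is independent of the graph and of all other followers. A follower whose own disturbance is square integrable can thus synchronize exactly, even if it sees the leader only through followers that never do. The influence of the other disturbances decays like $t^{-\gamma}\ln t$, for a chosen $\gamma\in(0,1/3]$, with a constant independent of the size and topology of the network. For uniformly jointly rooted switching directed graphs, a randomized controller gives the same ultimate bound and convergence property almost surely, provided that the followers share a clock and know a lower bound on the dwell time.
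\end{abstract}

\section{Introduction}

Agents that coordinate by watching one another use the same signal for two purposes. The motion of a follower is its controlled output, and it is also the only evidence about the leader that the next follower receives. A force that pushes one agent off its path therefore tends to mislead all agents behind it.

Oscillatory synchronization of this kind was established for linear oscillators by Ren \cite{Ren08}. Wang \cite[Theorem 1]{Wang14} extended it to uncertain mechanical systems. In that theorem the leader has one known frequency, the graph is fixed and has a directed spanning tree, relative positions and velocities are measured, and there are no disturbances.

Later work falls broadly into two groups. The first uses distributed observers, and now covers switching directed graphs and leaders whose model is unknown to some or all followers \cite{Cai16,Liu16,WangZC}. Since the observers exchange internal states, a force on one robot does not corrupt the estimates of the others. This separation relies on a communication network. The second group dispenses with communication; see \cite{Wang17} for consensus under switching and \cite{Song26} for bearing-only formations. Disturbances with known bounds can then be dominated by discontinuous feedback \cite{Ye18}. Impact-like forces, however, cannot be cancelled by any locally bounded feedback (Remark 1).

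For disturbances that are not cancelled, the usual objective is to keep their propagation bounded. Size-independent estimates are derived from small-gain or contraction conditions in \cite{Besselink17,Monteil18,Ardelean26}. The scale-free protocols of \cite{Stoorvogel26} bound the weighted disagreement between neighbors. These estimates allow an undisturbed follower to inherit a persistent error. With relative measurements alone, even size-independent bounds are impossible for a broad class of controllers \cite{Farnam18}.

In this paper we show that the separation provided by distributed observers can be recovered asymptotically from measurements of motion. As in \cite{Wang14}, each follower knows its own position and velocity and the leader's frequencies. Theorem 1 strengthens \cite[Theorem 1]{Wang14}, on the same graphs, in three respects.
\begin{enumerate}
\item Synchronization of a follower no longer depends on the other followers being undisturbed. Their disturbances may be persistent, of unknown size, and unbounded in amplitude, provided that they satisfy the integral bound (\ref{dist}) and the inertias are bounded.
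\item The peak error, and the decay of the influence of other followers' disturbances, are bounded independently of the network.
\item Relative velocities are not used, and the leader may have several frequencies.
\end{enumerate}
Theorem 2 extends the first and third statements, almost surely, to uniformly jointly rooted switching directed graphs with a common clock and a known dwell-time bound. We know of no earlier result that isolates uncancelled disturbances in this way without communication. Section V shows that neither the controller of \cite{Wang14} nor any linear time-invariant controller does so.

Decreasing gains are a classical means of removing zero-mean noise \cite{Kushner78}, also in consensus \cite{Li09}. Our disturbances have no averaging property. The main idea is that the \emph{observed} follower can create one. An internal model \cite{Francis76} keeps the Fourier integrals of its deviation bounded at the leader's frequencies, although the deviation itself persists.

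\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm. For a stacked vector $\xi=(\xi_1,\dots,\xi_n)$, let $\|\xi\|=\max_i|\xi_i|$. An $n\times n$ matrix acts on the index $i$, with Kronecker factors omitted, and its norm $\|\cdot\|$ is the largest absolute row sum.

\subsection{Graph Theory}

Vertex $0$ is the leader and vertices $1,\dots,n$ are the followers. The weight $w_{ij}$ is positive if follower $i$ observes agent $j\ne i$, and zero otherwise. We assume $\sum_{j=0}^nw_{ij}\le1$, which each follower can arrange by rescaling its own weights. The graph is \emph{rooted} if every follower has a directed path to vertex $0$, i.e., if it contains a spanning tree rooted at $0$. Let $L\in\mathbb R^{n\times n}$ be the follower block of the Laplacian, so that $L_{ii}=\sum_{j=0}^nw_{ij}$ and $L_{ij}=-w_{ij}$ for $i\ne j$. For a rooted graph, $-L$ is Hurwitz \cite{RenBeard05}, and we put $H=\|L^{-1}\|$. We need the following standard estimates for Markov semigroups.

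\emph{Lemma 1:} For every graph and all $u\ge0$,
\begin{equation}\label{semi}
\|e^{-uL}\|\le1,\qquad \|Le^{-uL}\|\le\frac{3}{\sqrt{1+u}},\qquad \|L^2e^{-uL}\|\le\frac{18}{1+u}.
\end{equation}
If the graph is rooted, then also $\|e^{-uL}\|\le3e^{-u/(3H)}$.

\emph{Proof:} The matrix $P=I-L$ is nonnegative and $\|P\|\le1$. With the Poisson weights $\pi_k=e^{-u}u^k/k!$ we have $e^{-uL}=\sum_k\pi_kP^k$, which gives the first bound. Differentiation yields $Le^{-uL}=\sum_k\pi_k(1-k/u)P^k$. The Poisson law has mean and variance $u$, so this matrix has norm at most $u^{-1/2}$. Its norm is also at most $\|L\|\le2$, and the second bound follows. The third follows from $L^2e^{-uL}=(Le^{-uL/2})^2$.

Since $L\mathbf 1\ge0$, the nonnegative vector $e^{-uL}\mathbf 1$ is nonincreasing in $u$. For a rooted graph its integral over $[0,\infty)$ is $L^{-1}\mathbf 1$. Hence $\|e^{-uL}\|\le H/u$, and we iterate this bound with $u=3H$. \eop

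\subsection{Equations of Motion}

Follower $i$ obeys
\begin{equation}\label{plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+d_i(t),\qquad q_i\in\mathbb R^m,
\end{equation}
where $\tau_i$ is the control. The unknown disturbance $d_i$ is piecewise continuous and satisfies
\begin{equation}\label{dist}
D_i:=\sup_{t\ge0}\int_t^{t+1}|d_i(r)|dr<\infty .
\end{equation}
The model functions, including the regressor below, are locally Lipschitz and have the usual properties \cite{Spong06}.

\emph{Property 1:} $M_i$ is symmetric and continuously differentiable, and $\underline m_iI\le M_i\le\bar m_iI$ for some positive constants $\underline m_i,\bar m_i$.

\emph{Property 2:} $\dot M_i-2C_i$ is skew-symmetric.

\emph{Property 3:} For every differentiable $z$, $M_i\dot z+C_iz+g_i=Y_i(q_i,\dot q_i,z,\dot z)a_i$, where $Y_i$ is known and $a_i$ is an unknown constant vector.

The controllers do not use $D_i$, $\underline m_i$, $\bar m_i$, $n$ or $H$.

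\subsection{The Virtual Leader}

The leader's position is a finite sum of sinusoids with known distinct frequencies and unknown amplitudes and phases. For each frequency $\omega>0$, take the blocks $\left[\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\right]$ and $[\sqrt2,0]^T$. For a constant term, take the blocks $0$ and $1$. Assemble them into a block diagonal matrix $A_0$ and a column $b_0$, and put $A=A_0\otimes I_m$, $B=b_0\otimes I_m$. Then
\begin{equation}\label{leader}
\dot x_0=Ax_0,\qquad q_0=B^Tx_0,\qquad x_0\in\mathbb R^N .
\end{equation}
The matrix $e^{At}$ is orthogonal and $(B^T,A)$ is observable. Let $\phi(t)=e^{-At}B$. The entries of $e^{-A_0t}b_0$ are $\sqrt2\cos\omega t$, $\sqrt2\sin\omega t$ and possibly $1$. Hence $\phi\phi^T-I$ is a finite sum of sinusoids of nonzero frequency, and
\begin{equation}\label{Pi}
\Pi(t)=\int_0^t\left[\phi(r)\phi^T(r)-I\right]dr
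\end{equation}
is bounded. The synchronization error of follower $i$ is
\[
e_i=|q_i-q_0|+|\dot q_i-\dot q_0| .
\]

\emph{Remark 1:} Under (\ref{dist}) one cannot ask that every $e_i$ tend to zero. Consider a unit mass, and any controller whose torque and state derivative are locally bounded functions of time and state. At $t=0,2,4,\dots$ apply a pulse of area $D$. Choose the widths successively, each so small that $\dot q_i-\dot q_0$ changes by at least $D/2$ during the pulse. Then $D_i=D$ and $\limsup e_i\ge D/4$. Our objective is to confine such errors to the followers that are actually disturbed.

\section{Adaptive Oscillatory Synchronization With Disturbance Isolation}

In this section the graph is fixed. Choose $\lambda>0$, $\kappa_0>0$ and $0<\gamma\le1/3$, and let
\[
\kappa(t)=\kappa_0(1+t)^{-\gamma},\qquad u(t)=\int_0^t\kappa(r)dr .
\]
The only network signal used by follower $i$ is $y_i=\sum_{j=0}^nw_{ij}(q_i-q_j)$. The follower runs two oscillators
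\begin{align}
\dot x_i&=Ax_i-\kappa(t)By_i,\label{x}\\
\dot v_i&=Av_i+B\zeta_i,\qquad \zeta_i=q_i-B^Tx_i,\label{v}
\end{align}
from arbitrary initial values, and forms the reference velocity
\begin{equation}\label{qr}
\dot q_{r,i}=B^TAx_i-\lambda\zeta_i\underbrace{-\,B^Tv_i}_{\text{resonant action}} .
\end{equation}
Its derivative $\ddot q_{r,i}$ depends on $t,x_i,v_i,q_i,\dot q_i,y_i$, and not on $\dot y_i$. With the sliding vector $s_i=\dot q_i-\dot q_{r,i}$ and $Y_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})$, the control and adaptation laws are
\begin{align}
\tau_i&=-K_is_i-\mu_i(1+|\hat a_i|^2)Y_iY_i^Ts_i+Y_i\hat a_i,\label{tau}\\
\dot{\hat a}_i&=-\Gamma_i\left[Y_i^Ts_i+\max\{|\hat a_i|-\rho_i,0\}\,\hat a_i\right].\label{adapt}
\end{align}
Here $K_i$ and $\Gamma_i$ are symmetric positive definite, $\mu_i>0$, and $\rho_i\in(0,\infty]$.

\emph{Remark 2:} Equations (\ref{tau}) and (\ref{adapt}) are the Slotine--Li controller \cite{Slotine87} with nonlinear damping \cite{KKK95} and switching leakage \cite{Ioannou96}. Placing the network signal in the reference velocity, and treating $s_i$ as the input of a linear system, follows \cite{Wang14}. The choice $\rho_i=\infty$ removes the leakage and needs no prior knowledge of $a_i$. A finite $\rho_i$ serves only to prevent drift of $\hat a_i$ under persistent disturbances.

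Let $\underline k_i$ be the least eigenvalue of $K_i$, let $\nu_i=\underline k_i/\bar m_i$, and define
\begin{equation}\label{delta}
\delta_i=\frac{D_i}{\underline m_i(1-e^{-\nu_i})}+\sqrt{\frac{\bar m_i(1+|a_i|^2)}{\underline m_i\mu_i\underline k_i}} .
\end{equation}
This number involves follower $i$ alone. Its second term can be made arbitrarily small by the choice of $\mu_i$. We also write ${\rm rms}(f)=\limsup_{t\to\infty}(t^{-1}\int_0^t|f|^2)^{1/2}$.

\emph{Lemma 2:} Apply (\ref{tau}) and (\ref{adapt}) with any continuously differentiable reference velocity.
\begin{enumerate}
\item On the interval of existence,
\begin{equation}\label{sbound}
|s_i(t)|\le\sqrt{\bar m_i/\underline m_i}\,|s_i(0)|e^{-\nu_it}+\delta_i .
\end{equation}
The estimate $\hat a_i$ cannot escape in finite time, and it is bounded if $\rho_i<\infty$.
\item If the solution exists for all $t\ge0$ and $|a_i|\le\rho_i$, then ${\rm rms}(s_i)\le{\rm rms}(d_i)/\underline k_i$. If in addition $d_i\in\mathcal L_2$, then $\hat a_i$ is bounded and $s_i\to0$.
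\end{enumerate}

\emph{Proof:} We omit the index $i$. Put $\tilde a=\hat a-a$ and $W=s^TMs/2$. Properties 2 and 3 give
\[
\dot W=-s^TKs-\mu(1+|\hat a|^2)|Y^Ts|^2+s^TY\tilde a+s^Td .
\]
Since $|\tilde a|^2\le(1+|\hat a|^2)(1+|a|^2)$, completing the square yields
\begin{equation}\label{W}
\dot W\le-\underline k|s|^2+|s||d|+b,\qquad b=(1+|a|^2)/(4\mu).
\end{equation}
Let $U=(2W+b/\nu)^{1/2}$. Then $U\dot U\le-\nu U^2+U|d|/\sqrt{\underline m}+2b$. As $U\ge\sqrt{b/\nu}$, we obtain
\[
\dot U\le-\nu\left(U-2\sqrt{b/\nu}\right)+|d|/\sqrt{\underline m}.
\]
Integrate, and use $\int_0^te^{-\nu(t-r)}|d|dr\le D/(1-e^{-\nu})$ and $|s|\le U/\sqrt{\underline m}$. This gives (\ref{sbound}).

For $V=W+\tilde a^T\Gamma^{-1}\tilde a/2$ we have
\[
\dot V\le-\underline k|s|^2+|s||d|-\Lambda,\qquad \Lambda=\max\{|\hat a|-\rho,0\}\,\tilde a^T\hat a .
\]
From $\tilde a^T\hat a\ge|\hat a|(|\hat a|-|a|)$ we get $\Lambda\ge-|a|^3$, so $V$ is bounded on bounded intervals. If $\rho<\infty$, then $\Lambda$ grows cubically in $|\hat a|$, so $\Lambda-|\tilde a|^2$ is bounded below. Hence $\dot V\le-c_1V+c_2(1+|d|)$ for some $c_1,c_2>0$, and $V$ is bounded by (\ref{dist}).

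If $|a|\le\rho$, then $\Lambda\ge0$ and $\dot V\le-\underline k|s|^2/2+|d|^2/(2\underline k)$. This gives the rms bound. For $d\in\mathcal L_2$ it also shows that $V$ is bounded and that $W$ and $|s||d|$ are integrable. By (\ref{W}), for every $\epsilon>0$ and $t\ge\epsilon$,
\[
W(t)\le\frac1\epsilon\int_{t-\epsilon}^tW\,dr+\int_{t-\epsilon}^t|s||d|\,dr+\epsilon b .
\]
Thus $\limsup W\le\epsilon b$ for every $\epsilon>0$, and $s\to0$. \eop

We next write the network equations. Define
\[
\xi_i=e^{-At}(x_i-x_0),\qquad \chi_i=[\zeta_i^T,v_i^T]^T,\qquad \tilde q_i=q_i-q_0=\phi^T\xi_i+\zeta_i .
\]
Since $y=L\tilde q$, equations (\ref{leader}) and (\ref{x})--(\ref{qr}) become
\begin{equation}\label{net}
\begin{cases}
\dot\xi=-\kappa L\phi\tilde q,\\[1mm]
\dot\chi_i=F\chi_i+\begin{bmatrix}s_i+\kappa B^TB(L\tilde q)_i\\0\end{bmatrix},
\end{cases}
\qquad F=\begin{bmatrix}-\lambda I&-B^T\\B&A\end{bmatrix}.
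\end{equation}
Here $\phi$, and below $\Pi$, act on each block separately, so they commute with $L$.

The matrix $F$ is Hurwitz. Indeed, $F+F^T={\rm diag}[-2\lambda I,0]$, so an eigenvector $(\zeta,v)$ for an eigenvalue with nonnegative real part must have $\zeta=0$. Then $v$ is an eigenvector of $A$ with $B^Tv=0$, contrary to observability.

In the rest of this section, $C$ and $c$ denote positive constants that depend \emph{only on $A,B,\lambda,\kappa_0,\gamma$}. Their values may change from line to line. Put
\[
E=\|\xi(0)\|+\|\chi(0)\|,\qquad J(t)=(1+t)^{-\gamma}\ln(2+t).
\]

\emph{Lemma 3:} Let the graph be rooted, and suppose that $\|s(t)\|\le S$ on an interval starting at $0$. On that interval,
\begin{align}
\|\xi(t)\|&\le CEe^{-u(t)/(3H)}+C(E+S)J(t),\label{xib}\\
|\chi_i(t)|&\le C\int_0^te^{-c(t-r)}|s_i(r)|dr+C(E+S)J(t).\label{chib}
\end{align}

\emph{Proof:} Let $p_i=\Pi\xi_i+e^{-At}v_i$. By (\ref{v}), the derivative of $e^{-At}v_i$ is $\phi\zeta_i$. Together with (\ref{Pi}) and (\ref{net}), this gives
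\[
\phi\tilde q=\xi+\dot p-\Pi\dot\xi=\xi+\dot p+\kappa L\Pi\phi\tilde q .
\]
We use a change of variables of averaging type \cite{Khalil02}, namely $\psi=\xi+\kappa Lp$. Substitution in (\ref{net}) yields the exact identity
\begin{equation}\label{key}
\dot\psi=-\kappa L\psi+\dot\kappa Lp+\kappa^2L^2(p-\Pi\phi\tilde q).
\end{equation}
Both forcing terms carry powers of $L$, which allows us to apply the graph-independent bounds (\ref{semi}).

Let $Z(t)=\sup_{r\le t}(\|\xi(r)\|+\|\chi(r)\|)$. Then $\|p\|+\|\tilde q\|\le CZ$ and $\|\psi(0)\|\le CE$. The transition matrix of (\ref{key}) is $e^{-(u(t)-u(r))L}$. Variation of constants and Lemma 1 give
\begin{equation}\label{voc}
\|\xi(t)\|\le CEe^{-u(t)/(3H)}+C\left[\kappa(t)+Q(t)\right]Z(t),
\end{equation}
where
\[
Q(t)=\int_0^t\left[\frac{|\dot\kappa(r)|}{\sqrt{1+u(t)-u(r)}}+\frac{\kappa^2(r)}{1+u(t)-u(r)}\right]dr .
\]

We split this integral. Where $1+r\le(1+t)/2$, we have $u(t)-u(r)\ge\kappa_0(1+t)^{1-\gamma}/2$. This part is at most
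\[
C(1+t)^{-(1-\gamma)/2}+C(1+t)^{\gamma-1}(1+t)^{1-2\gamma}\le C(1+t)^{-\gamma},
\]
because $\gamma\le1/3$. On the remaining part, $\kappa(r)\le2\kappa(t)$. Since $du=\kappa\,dr$, that part is at most $2\kappa(t)[1+\ln(1+u(t))]$. Therefore $\kappa+Q\le CJ$.

Since $F$ is Hurwitz and $\int_0^te^{-c(t-r)}\kappa(r)dr\le C\kappa(t)$, the second equation in (\ref{net}) gives
\begin{equation}\label{chi0}
|\chi_i(t)|\le CEe^{-ct}+C\int_0^te^{-c(t-r)}|s_i(r)|dr+C\kappa(t)Z(t).
\end{equation}
Combining (\ref{voc}) and (\ref{chi0}), we find
\[
\|\xi(t)\|+\|\chi(t)\|\le C(E+S)+CJ(t)Z(t).
\]
Choose $t_0$ so that the coefficient of $Z(t)$ is at most $1/2$ for $t\ge t_0$. This time does not depend on the graph. Since $\|L\|\le2$, Gronwall's inequality applied to (\ref{net}) gives $Z(t)\le C(E+S)$ for $t\le t_0$. For $t\ge t_0$,
\[
Z(t)\le\max\{Z(t_0),\,C(E+S)+Z(t)/2\}.
\]
Hence $Z\le C(E+S)$ throughout. Inserting this in (\ref{voc}) and (\ref{chi0}) proves the lemma. \eop

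The main result follows by joining the two lemmas.

\emph{Theorem 1:} Suppose that Properties 1--3 and (\ref{dist}) hold and that the graph is fixed and rooted. Under the controller (\ref{x})--(\ref{adapt}), every solution exists for all $t\ge0$. With $S=\max_j\big(\sqrt{\bar m_j/\underline m_j}\,|s_j(0)|+\delta_j\big)$, every follower satisfies
\begin{equation}\label{main}
e_i(t)\le|s_i(t)|+C\int_0^te^{-c(t-r)}|s_i(r)|dr+CEe^{-u(t)/(3H)}+C(E+S)\frac{\ln(2+t)}{(1+t)^\gamma},
\end{equation}
where $s_i$ obeys the local bound (\ref{sbound}). The constants $C,c$ are independent of $n$, of the graph, and of the mechanical systems. In particular, $x_i-x_0\to0$ and $\sup_te_i(t)\le C(E+S)$. Moreover, whatever the disturbances on the other followers,
\begin{enumerate}
\item $\limsup_{t\to\infty}e_i(t)\le C\delta_i$;
\item if $|a_i|\le\rho_i$ (for instance, $\rho_i=\infty$) and $d_i\in\mathcal L_2$, then $q_i-q_0\to0$ and $\dot q_i-\dot q_0\to0$;
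\item $\hat a_i$ and $\tau_i$ are bounded if $\rho_i<\infty$, and also under the hypotheses of 2);
\item if $|a_i|\le\rho_i$, then ${\rm rms}(e_i)\le C\,{\rm rms}(d_i)/\underline k_i$.
\end{enumerate}

\emph{Proof:} On the maximal interval of existence, Lemma 2 gives $\|s\|\le S$, and Lemma 3 then bounds $\xi$ and $\chi$. Thus $x_i$, $v_i$, $q_i$, $\dot q_{r,i}$, $\dot q_i$ and $\ddot q_{r,i}$ are bounded. As $\hat a_i$ cannot escape in finite time, the solution is global. By (\ref{qr}),
\[
\dot q_i-\dot q_0=s_i+B^TAe^{At}\xi_i-\lambda\zeta_i-B^Tv_i .
\]
Hence $e_i\le|s_i|+C(|\xi_i|+|\chi_i|)$, and (\ref{main}) follows from (\ref{xib}) and (\ref{chib}). Also $|x_i-x_0|=|\xi_i|\to0$.

The last two terms of (\ref{main}) tend to zero, so $\limsup e_i\le C\limsup|s_i|$. Young's convolution inequality likewise gives ${\rm rms}(e_i)\le C\,{\rm rms}(s_i)$. Statements 1)--4) now follow from Lemma 2 and (\ref{tau}). \eop

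\emph{Remark 3:} With one frequency, $d_i=0$ and $\rho_i=\infty$, we recover the conclusion of \cite[Theorem 1]{Wang14}. That case needs no global upper bound on $M_i$. Indeed, $\dot V\le0$ already bounds $s_i$, Lemma 3 then bounds $q_i$, and so $M_i$ is bounded along the solution.

\emph{Remark 4:} Statements 1)--4) do not need a common time origin. Suppose that follower $i$ uses $\kappa(t+t_i)$ with $t_i\ge0$. Then (\ref{chi0}) is unchanged, and (\ref{key}) acquires a term of size $O((1+t)^{-1-\gamma})Z(t)$. This adds to $Q(t)$ a multiple of
\[
\int_0^te^{-(u(t)-u(r))/(3H)}\frac{\kappa(r)}{1+r}\,dr,
\]
which tends to zero. The same argument shows that $Z$ is bounded and $\xi\to0$, although the transient constants may now depend on the graph and the offsets.

\section{Extension to Switching Topologies}

Identity (\ref{key}) requires constant weights. Under switching, a follower may be observed precisely when its deviation has one sign, and it does not know when it is observed. We therefore let each follower move so that its deviation can be removed from a single observation. It tracks a randomly rounded amplitude, and displays the rounding step by a small additional motion. The step adapts to the follower's own tracking error.

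This is a form of signaling through motion, cf.\ \cite{Raghunathan09}. Random rounding in consensus is taken from \cite{Aysal08,Kar10}, and the adaptive step is related to zooming quantizers \cite{Brockett00}.

The followers now share a clock, which divides time into slots $[kh,(k+1)h)$, $k\ge0$. They measure the relative position of each current neighbor separately, and hence know its position. Let $\mathcal G_k$ consist of the edges present throughout slot $k$. Follower $i$ gives its neighbors in $\mathcal G_k$, if any, equal weights $w_{ij}(k)$ with sum one. Every positive weight is then at least $1/n$. Let $L_k$ be the corresponding follower block of the Laplacian.

\emph{Assumption 1:} The graphs and the disturbances are arbitrary deterministic functions of time. For some unknown integer $T\ge1$, the union of any $T$ consecutive graphs $\mathcal G_k$ is rooted.

The connectivity requirement holds if the switching has dwell time at least $2h$ and the union graph over every interval of some fixed length is rooted. The graph may be disconnected at every instant.

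Fix a smooth scalar function $\beta$ on $[0,h]$ that vanishes near $0$ and equals $1$ on $[h/2,h]$. Fix also a smooth nonzero function $\varpi:[0,h]\to\mathbb R^m$ with compact support in $(h/2,h)$. Put $\alpha_k=(k+3)^{-2/3}$. Follower $i$ stores an estimate $\theta_{i,k}\in\mathbb R^N$ of $x_0(0)$ and a level $\ell_{i,k}>0$, both with arbitrary initial values. In slot $k$ it performs four steps.

\emph{Rounding.} Let $\Delta_{i,k}$ be the integer power of two in $[8\ell_{i,k},16\ell_{i,k})$. Round each entry of $\theta_{i,k}$ at random to an adjacent multiple of $\Delta_{i,k}$, with probabilities that preserve its mean. Call the result $z_{i,k}$, and set $z_{i,-1}=\theta_{i,0}$.

\emph{Motion.} Apply (\ref{tau}) and (\ref{adapt}) with $\dot q_{r,i}=\dot q_{d,i}-\lambda(q_i-q_{d,i})$, where
\begin{equation}\label{qd}
q_{d,i}(t)=\phi^T(t)\left[z_{i,k-1}+\beta(t-kh)(z_{i,k}-z_{i,k-1})\right]+\Delta_{i,k}\varpi(t-kh).
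\end{equation}
This reference is smooth across slot boundaries.

\emph{Fitting.} For $j=i$ and for each neighbor $j$ in $\mathcal G_k$, compute the least-squares fit of $q_j$ on the second half of the slot by $\phi^T(t)\hat z_{j,k}+\hat\Delta_{j,k}\varpi(t-kh)$. If $\hat\Delta_{j,k}=0$, set $\bar z_{j,k}=\hat z_{j,k}$. Otherwise, obtain $\bar z_{j,k}$ by rounding each entry of $\hat z_{j,k}$ to the nearest multiple of $2^\iota$, where $\iota$ is the integer nearest to $\log_2|\hat\Delta_{j,k}|$. Ties are rounded upward.

\emph{Update.} Let $\sigma_{i,k}$ be the largest absolute entry of $(\hat z_{i,k}-z_{i,k},\hat\Delta_{i,k}-\Delta_{i,k})$, and set
\begin{align}
\ell_{i,k+1}&=\max\{\sigma_{i,k},(1-\alpha_k)\ell_{i,k}\},\label{level}\\
\theta_{i,k+1}&=\theta_{i,k}+\alpha_k\sum_{j=0}^nw_{ij}(k)(\bar z_{j,k}-\theta_{i,k}).\label{theta}
\end{align}

The fit is unique, because the columns of $\phi^T$ are linearly independent analytic functions, whereas $\varpi$ is nonzero and vanishes on a subinterval. As a linear map of the observed signal, it is bounded uniformly in $k$, since $\phi^T(t)=\phi^T(t-kh)e^{Akh}$ and $e^{Akh}$ is orthogonal. For the leader it returns $(x_0(0),0)$. Thus $\bar z_{0,k}=x_0(0)$, and a follower need not know which neighbor is the leader.

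The next lemma adapts the usual propagation argument for consensus \cite{Moreau04} to decreasing gains.

\emph{Lemma 4:} Under Assumption 1, if $\xi_{k+1}=(I-\alpha_kL_k)\xi_k+\eta_k$ and the series $\sum_k\eta_k$ converges, then $\xi_k\to0$.

\emph{Proof:} Group the slots into blocks of $T$ slots. Group consecutive blocks into stages on which $1\le\sum\alpha_k\le1+T$. We first show that the product of the nonnegative matrices $I-\alpha_kL_k$ over $n$ consecutive stages is a uniform contraction.

Let $\Phi_k$ be the transition matrix from the start of these stages to slot $k$. Put $f_{i,k}=1-(\Phi_k\mathbf 1)_i\ge0$ for the followers and $f_{0,k}=1$. Then
\[
f_{i,k+1}\ge(1-\alpha_k)f_{i,k}+\alpha_k\sum_{j=0}^nw_{ij}(k)f_{j,k}.
\]
Since $\alpha_k\le1/2$, the product of the factors $1-\alpha_k$ over a stage is at least $\varrho_0=e^{-2(1+T)}$.

Suppose that at the start of a stage $f_j\ge\epsilon$ on a proper subset $\mathcal S$ of the vertices that contains $0$. In every block there is a slot in which some follower outside $\mathcal S$ observes a vertex of $\mathcal S$. The gain in that slot is at least $T^{-2}$ times the sum of the gains in the block. Hence some $i\notin\mathcal S$ satisfies
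\[
\sum_k\alpha_k\sum_{j\in\mathcal S}w_{ij}(k)\ge(nT)^{-2},
\]
where $k$ runs over the stage. At the end of the stage, $f_j\ge\varrho\epsilon$ on $\mathcal S\cup\{i\}$, with $\varrho=\varrho_0^2/(nT)^2$. Starting from $\mathcal S=\{0\}$, we conclude that the product over $n$ stages has norm at most $1-\varrho^n$.

Now let $R_k=\sum_{l\ge k}\eta_l$ and $\psi_k=\xi_k+R_k$. Then $R_k\to0$ and
\[
\psi_{k+1}=(I-\alpha_kL_k)\psi_k+\alpha_kL_kR_k .
\]
If $n$ consecutive stages lead from slot $k$ to slot $k'$, it follows that
\[
\|\psi_{k'}\|\le(1-\varrho^n)\|\psi_k\|+2n(1+T)\sup_{l\ge k}\|R_l\|.
\]
At intermediate slots the same bound holds with $1$ in place of $1-\varrho^n$. Thus $\psi_k\to0$ and $\xi_k\to0$. \eop

\emph{Theorem 2:} Suppose that Properties 1--3, (\ref{dist}) and Assumption 1 hold. Under the controller of this section, every solution exists for all $t\ge0$. Almost surely, $\theta_{i,k}\to x_0(0)$ and statements 1)--3) of Theorem 1 hold for every follower. The constant $C$ in 1) now depends only on $A,B,\lambda,h,\beta,\varpi$.

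\emph{Proof:} Let $\zeta_i=q_i-q_{d,i}$, so that $\dot\zeta_i=-\lambda\zeta_i+s_i$. Lemma 2 holds for every realization of the reference. Hence the solution exists on every slot, and $s_i$ and $\zeta_i$ have deterministic bounds. By linearity of the fit,
\begin{equation}\label{sig}
\sigma_{i,k}\le C\sup_{kh\le t\le(k+1)h}|\zeta_i(t)| .
\end{equation}
By (\ref{level}), $\ell_{i,k}$ has a deterministic bound $\bar\ell_i$. Since $\sum\alpha_k=\infty$, equations (\ref{level}) and (\ref{sig}) also give
\begin{equation}\label{lims}
\limsup_{k\to\infty}\ell_{i,k}\le\limsup_{k\to\infty}\sigma_{i,k}\le C\limsup_{t\to\infty}|s_i(t)| .
\end{equation}

We next bound the error $\bar z_{j,k}-z_{j,k}$ for a follower $j$. We omit the index $j$ and write $|\cdot|_\infty$ for the largest absolute entry.

If $\sigma_k\le2\ell_k$, then $\sigma_k\le\Delta_k/4$. The ratio $\hat\Delta_k/\Delta_k$ lies in $[3/4,5/4]$, so $2^\iota=\Delta_k$. Consequently $\bar z_k=z_k$.

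If $\sigma_k>2\ell_k$, then $\Delta_k<8\sigma_k$ and $|\hat\Delta_k|\le9\sigma_k$. Rounding moves each entry by at most $|\hat\Delta_k|/\sqrt2$, so $|\bar z_k-z_k|_\infty\le8\sigma_k$. In this case $\ell_{k+1}-(1-\alpha_k)\ell_k\ge\sigma_k/2$.

In both cases,
\[
|\bar z_k-z_k|_\infty\le16\left(\ell_{k+1}-\ell_k+\alpha_k\ell_k\right).
\]
Since $\alpha_k$ decreases, summation by parts yields
\begin{equation}\label{summable}
\sum_k\alpha_k|\bar z_k-z_k|_\infty\le16\bar\ell\Big(\alpha_0+\sum_k\alpha_k^2\Big)<\infty .
\end{equation}

By (\ref{theta}), the errors $\xi_{i,k}=\theta_{i,k}-x_0(0)$ obey the recursion of Lemma 4 with
\[
\eta_{i,k}=\alpha_k\sum_{j=1}^nw_{ij}(k)(\bar z_{j,k}-z_{j,k})+\alpha_k\sum_{j=1}^nw_{ij}(k)(z_{j,k}-\theta_{j,k}).
\]
The first term is absolutely summable by (\ref{summable}). The second has zero mean given the roundings before slot $k$, because those roundings determine $\theta_{j,k}$ and $\Delta_{j,k}$ and the weights are deterministic. Its entries are at most $16\alpha_k\max_j\bar\ell_j$ in magnitude. Its partial sums therefore form a martingale bounded in mean square, which converges almost surely. Lemma 4 gives $\xi_{i,k}\to0$ almost surely.

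Finally, (\ref{qd}) shows that, in slot $k\ge1$,
\[
e_i\le|\zeta_i|+|\dot\zeta_i|+C\left(|\xi_{i,k-1}|+|\xi_{i,k}|+\Delta_{i,k-1}+\Delta_{i,k}\right).
\]
With $\Delta_{i,k}<16\ell_{i,k}$ and (\ref{lims}), this implies $\limsup e_i\le C\limsup|s_i|$. Moreover, $q_{d,i}$ and its first two derivatives are bounded, and hence so are the arguments of $Y_i$. Lemma 2 gives 1)--3). \eop

\section{Examples}

Two examples in closed form show that isolation is not a by-product of synchronization. Both use unit masses, $\ddot q_i=\tau_i+d_i$, on a chain with $w_{i,i-1}=1$.

\emph{Example 1 (the controller of \cite{Wang14}):} Let $m=2$, and let the leader have frequency one. With the mass as the estimated parameter and scalar gains $K,\Gamma>0$, that controller reads
\[
\dot q_{r,i}=-(q_i-q_{i-1})-\int_0^tq_i\,dr,\qquad \tau_i=-Ks_i+\hat a_i\ddot q_{r,i},\qquad \dot{\hat a}_i=-\Gamma\ddot q_{r,i}^Ts_i .
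\]
Take $n+1$ followers, with $n\ge3$, and define
\[
P_i=\cos^i(\pi/n)\,[\cos(i\pi/n),\sin(i\pi/n)]^T\quad(0\le i\le n),\qquad P_{n+1}=P_n .
\]
The increments $G_i=P_i-P_{i-1}$ satisfy $P_i^TG_i=0$ and $|G_i|\le\sin(\pi/n)$. For $q_i=P_i\cos t$, $0\le i\le n+1$, we find $s_i=G_i\cos t$ and $\ddot q_{r,i}=G_i\sin t-P_i\cos t$. These motions, with $\hat a_i=1-\frac\Gamma2|G_i|^2\sin^2t$, solve the closed loop exactly for
\[
d_i=G_i(K\cos t-\sin t)+\tfrac\Gamma2|G_i|^2\sin^2t\,(G_i\sin t-P_i\cos t).
\]
Here $|d_i|\le(1+K+\Gamma)\pi/n$ and $d_{n+1}=0$. Nevertheless,
\[
q_{n+1}(t)=-\cos^n(\pi/n)\,q_0(t).
\]
Since $\cos^n(\pi/n)\to1$, disturbances of order $1/n$ hold an undisturbed follower in antiphase with the leader, at almost full amplitude. Under Theorem 1, with fixed gains, $\rho_i\ge1$ and the same disturbances, $e_{n+1}\to0$ and every other follower has rms error $O(1/n)$.

\emph{Example 2 (linear time-invariant controllers):} Take $m=1$ and two followers. Let each use any stabilizing, proper, finite-dimensional linear time-invariant controller, driven by its own and its neighbor's position and velocity, that achieves synchronization without disturbances. The transfer function from $d_1$ to $q_1$ has relative degree two and is not zero. The one from $q_1$ to $q_2$ equals one at the leader's frequencies. Their product is therefore nonzero at all but finitely many frequencies. A sinusoid $d_1$ at any other frequency leaves a persistent error in follower 2, although $d_2=0$.

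\section{Conclusion}

We have shown that uncertain mechanical systems can follow an oscillating leader through persistently disturbed neighbors without inheriting their errors and without a communication channel. On fixed rooted graphs, the influence of the other disturbances decays at a rate that is uniform over all networks. On uniformly jointly rooted switching graphs, with a common clock and a known dwell-time bound, it vanishes almost surely; no uniform transient bound is claimed there.

Both results assume known frequencies and exact measurements. The decreasing gain also has a cost. The initial-error term in (\ref{main}) decays on the time scale $H^{1/(1-\gamma)}$ rather than $H$, and the response to a late change of the leader's amplitude is slow. Unknown frequencies, which can be handled with communication \cite{WangZC}, are not treated here.

\begin{thebibliography}{99}

\bibitem{Ren08} W.~Ren, ``Synchronization of coupled harmonic oscillators with local interaction,'' \emph{Automatica}, vol.~44, no.~12, pp.~3195--3200, 2008.

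\bibitem{Wang14} H.~Wang, ``Similarity decomposition approach to oscillatory synchronization for multiple mechanical systems with a virtual leader,'' arXiv:1402.7305, 2014.

\bibitem{Cai16} H.~Cai and J.~Huang, ``The leader-following consensus for multiple uncertain Euler-Lagrange systems with an adaptive distributed observer,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~10, 2016.

\bibitem{Liu16} T.~Liu and J.~Huang, ``Adaptive leader-following consensus for uncertain Euler-Lagrange systems under directed switching networks,'' arXiv:1604.07261, 2016.

\bibitem{WangZC} S.~Wang, H.~Zhang, and Z.~Chen, ``Adaptive cooperative tracking and parameter estimation of an uncertain leader over general directed graphs,'' arXiv:2003.10622, 2020.

\bibitem{Wang17} H.~Wang, ``Dynamic feedback for consensus of networked Lagrangian systems,'' arXiv:1707.03657, 2017.

\bibitem{Song26} Z.~Song, L.~Liu, and G.~Feng, ``Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication,'' arXiv:2609.29049, 2026.

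\bibitem{Ye18} M.~Ye, B.~D.~O. Anderson, and C.~Yu, ``Leader tracking of Euler-Lagrange agents on directed switching networks using a model-independent algorithm,'' arXiv:1802.00906, 2018.

\bibitem{Besselink17} B.~Besselink and K.~H. Johansson, ``String stability and a delay-based spacing policy for vehicle platoons subject to disturbances,'' arXiv:1702.01031, 2017.

\bibitem{Monteil18} J.~Monteil, G.~Russo, and R.~Shorten, ``On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems,'' arXiv:1801.07564, 2018.

\bibitem{Ardelean26} A.~Ardelean, G.~Casadei, and P.~Frasca, ``Scalable practical synchronization of heterogeneous linear systems,'' arXiv:2611.12423, 2026.

\bibitem{Stoorvogel26} A.~A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.

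\bibitem{Farnam18} A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{Kushner78} H.~J. Kushner and D.~S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{Li09} T.~Li and J.-F. Zhang, ``Mean square average-consensus under measurement noises and fixed topologies: Necessary and sufficient conditions,'' \emph{Automatica}, vol.~45, no.~8, 2009.

\bibitem{Francis76} B.~A. Francis and W.~M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol.~12, pp.~457--465, 1976.

\bibitem{RenBeard05} W.~Ren and R.~W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~5, pp.~655--661, 2005.

\bibitem{Spong06} M.~W. Spong, S.~Hutchinson, and M.~Vidyasagar, \emph{Robot Modeling and Control}. Wiley, 2006.

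\bibitem{Slotine87} J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol.~6, no.~3, pp.~49--59, 1987.

\bibitem{KKK95} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{Ioannou96} P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice-Hall, 1996.

\bibitem{Khalil02} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice-Hall, 2002.

\bibitem{Raghunathan09} D.~Raghunathan and J.~Baillieul, ``Motion based communication channels between mobile robots: A novel paradigm for low bandwidth information exchange,'' in \emph{Proc. IEEE/RSJ Int. Conf. Intelligent Robots and Systems}, 2009.

\bibitem{Aysal08} T.~C. Aysal, M.~J. Coates, and M.~G. Rabbat, ``Distributed average consensus with dithered quantization,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~10, 2008.

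\bibitem{Kar10} S.~Kar and J.~M.~F. Moura, ``Distributed consensus algorithms in sensor networks: Quantized data and random link failures,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, 2010.

\bibitem{Brockett00} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, 2000.

\bibitem{Moreau04} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.

\end{thebibliography}
\end{document}
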